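# A DYKSTRA ALGORITHM FOR JOINTLY CONVEX BREGMAN DISTANCES AND SETS THAT NEED NOT INTERSECT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $C_1,\dots,C_m$ be closed convex subsets of $\mathbf R^n$, possibly without a common point, each meeting the zone of its own Bregman function. We assume that the Bregman distances are jointly convex and satisfy regularity conditions which hold for the Euclidean, Kullback–Leibler, Fermi–Dirac and quantum relative entropy distances. We construct a simultaneous Dykstra algorithm which has no parameters and which is the classical one in the Euclidean case. If the proximity function has a minimizer, even on the boundary of the zone, the projections converge to the optimal configuration nearest to the given point $r$. With a common Bregman function, the iterates converge to the Bregman projection of $r$ onto the set of minimizers. For entropy, the $k$-th sweep ends with a power mean of order $1/k$. This also gives an explicit iteration for the maximum likelihood solution of maximal entropy of a nonnegative linear system with positive data.

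**Keywords**. Best approximation, Bregman projection, Dykstra's algorithm, inconsistent constraints, $I$-projection, multiprojection, proximity function.

**2020 Mathematics Subject Classification**. 47N10, 65K05, 90C25.

## 1. INTRODUCTION

Dykstra's algorithm [15], [8] computes the point of an intersection of convex sets which is nearest to a given point $r$, using only projections onto the separate sets. Han [19] and Gaffke and Mathar [17] explained it by duality, and the latter gave it a simultaneous form. With orthogonal projections it remains useful when the sets have no common point. Iusem and De Pierro [20] proved that the simultaneous algorithm then finds the least squares solution nearest to $r$, if there is one. Bauschke and Borwein [3] proved that for two disjoint sets whose distance is attained, the sequential algorithm finds the closest pair nearest to $r$.

Censor and Reich [13] introduced Bregman projections into the sequential algorithm and asked which parts of the orthogonal theory survive. In particular, they proposed to develop a simultaneous version on the model of [20], using the multiprojections of Censor and Elfving [12], in which each set has its own distance. The convergence theorems of Tseng [24], Bauschke and Lewis [7], and Bregman, Censor and Reich [9] concern intersecting sets. So do Dykstra's theorem on $I$-projections [16] and its sequel by Winkler [26]. Applied in a product space, [7] gives a simultaneous algorithm when the sets have a common point inside the zone.

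For disjoint sets there is a separate theory, based on joint convexity of the distance. It is due to Csiszár and Tusnády [14], Byrne and Censor [11], and Bauschke, Combettes and Noll [6]. Their alternating methods minimize a proximity function but do not in general select the minimizer nearest to $r$. A nearest point property is known for certain linear entropic problems [10], [2]. We know of no non-Euclidean counterpart of the theorems of [20] and [3] for general convex sets. The product space form of the scheme of [13] does not supply one, because its limit need not minimize the proximity function for either order of the arguments (Example 5.1).

In this paper we obtain such a counterpart by one change in that scheme. In the $k$-th sweep, the second of two sets is projected onto with respect to a distance $D^{[k]}$, which passes from the reversed Bregman distance at $k=1$ to the Bregman distance as $k\to\infty$. In the Euclidean case all these distances coincide. Suppose that the Bregman functions are admissible in the sense of Definition 2.1, that each set meets its zone, and that the least distance is attained in the closure of the zone. We prove convergence

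for two sets, of the projections onto the first set to the optimal point nearest to $r$; (1.1)

for $m$ sets with $m$ distances, to the optimal $m$-tuple nearest to $r$; (1.2)

for $m$ sets with one distance, to the minimizer of the proximity function nearest to $r$; (1.3)

and

for nonnegative linear systems with positive data, to the maximum likelihood solution nearest to $r$. (1.4)

No constraint qualification links the sets, and all solutions may lie on the boundary of the zone. The general convergence conjecture of [13] for the unmodified sequential scheme is not addressed here.

The proof reads each sweep as a dual ascent step, as in [19] and [17], but for a penalized problem whose penalty grows by one per sweep. Growing penalties are a standard way to select a minimizer (see, e.g., [1]), and Malitsky [22] found a similar implicit penalty in the Euclidean primal-dual method. The new ingredients are the varying distance, which makes this reading exact for Bregman projections, and an inequality (Lemma 3.2) which bounds the duality gap up to the boundary.

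Section 2 describes the scheme for two sets, and Section 3 proves its convergence. Section 4 derives the simultaneous algorithm, and Section 5 makes it explicit for entropy. The Appendix contains the auxiliary facts on Bregman distances.

## 2. THE ALGORITHMIC SCHEME WITH PROJECTIONS OF VARYING ORDER

Let $S$ be a nonempty open convex subset of a finite-dimensional Euclidean space $X$. For a function $f:\overline S\to\mathbf R$ which is differentiable on $S$, put

$$D(c,x)=D_f(c,x)\triangleq f(c)-f(x)-\langle\nabla f(x),c-x\rangle,\qquad c\in\overline S,\ x\in S.$$

**Definition 2.1** *The function $f$ is admissible, with zone $S$, if*

*(i) $f$ is continuous and strictly convex on $\overline S$, twice continuously differentiable on $S$, and $\nabla f(S)=X$;*

*(ii) $D$ is convex on $S\times S$;*

*(iii) for every bounded $K\subseteq S$ there is $\kappa>0$ such that*

$$\operatorname{dist}(2b-c,S)\le\kappa D(b,c)\qquad\text{for all } b,c\in K. \tag{2.1}$$

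Condition (ii) is the joint convexity used in [11] and [6]; see also [5]. Condition (iii) is void when $S=X$. The four distances named in the abstract come from admissible functions (Lemma A.5).

Throughout Sections 2 and 3, $f$ is admissible, $r\in S$, and $A,B\subseteq X$ are closed convex sets, each of which meets $S$. We write $P_A(x)$ for the minimizer of $D(\cdot,x)$ over $A\cap\overline S$. For $b\in S$ we write $R(b)$ for the minimizer of $D(b,\cdot)$ over $B\cap S$. Both exist, are unique and lie in $S$ (Lemmas A.1 and A.3). Define

$$J(c)\triangleq\inf_{x\in B\cap S}D(c,x),\qquad \Phi(x)\triangleq D(P_A(x),x),\qquad d\triangleq\inf_{A\cap\overline S}J=\inf_{B\cap S}\Phi .$$

We call $\Phi$ the *proximity function*. Let $E\triangleq\{c\in A\cap\overline S\mid J(c)=d\}$. Let $G$ be the set of limits of convergent sequences in $B\cap S$ along which $\Phi$ tends to $d$. Thus $G$ is the set of minimizers of $\Phi$, with boundary points allowed. Our problem is

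$$\min D(c,r)\quad\text{s.t. } c\in E. \tag{2.2}$$

By Lemma A.4, $E\ne\emptyset$ if and only if $G\neq\emptyset$, and then (2.2) has a unique solution $c^*$. If $A\cap B\cap\overline S\ne\emptyset$, then $c^*$ is the Bregman projection of $r$ onto $A\cap B$.

**Definition 2.2** *For $x,u\in S$, the distances of order $k$ are $D^{[1]}(x,u)\triangleq D(u,x)$ and*

$$D^{[k]}(x,u)\triangleq\frac{k}{k-1}\min_{b\in S}\{D(b,u)+(k-1)D(b,x)\},\qquad k\ge2. \tag{2.3}$$

*The minimizer of $D^{[k]}(\cdot,u)$ over $B\cap S$ is denoted by $P_B^{[k]}(u)$.*

The minimum in (2.3) is attained at the point $b$ given by

$$\nabla f(b)=\Big(1-\frac1k\Big)\nabla f(x)+\frac1k\nabla f(u). \tag{2.4}$$

These distances belong to Zhang's family of $\alpha$-divergences [27], formed with the conjugate of $f$. They tend to $D(x,u)$ as $k\to\infty$.

**Lemma 2.1** *The point $P_B^{[k]}(u)$ exists and is unique. It is the only $x\in B\cap S$ such that $x=R(b)$, with $b$ given by (2.4).*

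**Proof.** This is clear for $k=1$. For $k\ge2$ we must minimize $D(b,u)+(k-1)D(b,x)$ over both variables. For fixed $b$ the best $x$ is $R(b)$, which leaves $D(b,u)+(k-1)J(b)$. By Lemmas A.1 and A.3 this function has a unique minimizer, which lies in $S$ and is characterized by

$$\nabla f(b)+(k-1)\nabla J(b)=\nabla f(u). \tag{2.5}$$

Since $\nabla J(b)=\nabla f(b)-\nabla f(R(b))$, this is (2.4) with $x=R(b)$. ∎

**Algorithm 2.1**

**Initialization:** *Set $x^{(0)}=r$ and $y^{(0)}=p^{(0)}=0$.*

**Iterative step:** *For $k\ge1$, treat the set $A$ by*

$$\nabla f(z^{(k)})=\nabla f(x^{(k-1)})+y^{(k-1)},\quad c^{(k)}=P_A(z^{(k)}),\quad y^{(k)}=\nabla f(z^{(k)})-\nabla f(c^{(k)}), \tag{2.6}$$

*and then the set $B$ by*

$$\nabla f(u^{(k)})=\nabla f(c^{(k)})+p^{(k-1)},\quad x^{(k)}=P_B^{[k]}(u^{(k)}),\quad p^{(k)}=\nabla f(u^{(k)})-\nabla f(x^{(k)}). \tag{2.7}$$

With $P_B$ in place of $P_B^{[k]}$, this is the scheme of [13] for two sets. If $f=\frac12\|\cdot\|^2$, then $D^{[k]}(x,u)=\frac12\|x-u\|^2$ for all $k$, and Algorithm 2.1 is exactly Dykstra's algorithm.

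The sum $\nabla f(x^{(k)})+y^{(k)}+p^{(k)}$ does not depend on $k$. Hence

$$\nabla f(z^{(k+1)})=\nabla f(r)-p^{(k)},\qquad \nabla f(u^{(k)})=\nabla f(r)-y^{(k)}. \tag{2.8}$$

## 3. CONVERGENCE FOR TWO SETS

We call $f$ *separable* if $S$ is a product of intervals and $f$ is a sum of functions of the single coordinates.

**Theorem 3.1** *Let $f$ be admissible with zone $S$, let $r\in S$, and let $A$ and $B$ be closed convex sets, each meeting $S$. The sequences generated by Algorithm 2.1 have the following properties.*

*(a) If $E\ne\emptyset$, then $c^{(k)}$ converges to the solution $c^*$ of (2.2). Moreover, $D(c^*,c^{(k)})\to0$, $D(c^*,x^{(k)})\to d$, and*

$$\sum_{k=1}^\infty\big(\Phi(x^{(k)})-d\big)\le D(c^*,r)-D(c^{(1)},r). \tag{3.1}$$

*(b) If $E\neq\emptyset$, then $\{x^{(k)}\}$ is bounded and its cluster points lie in $G$. It converges to $c^*$ if $A\cap B\cap\overline S\ne\emptyset$. It also converges if $c^*\in S$ or if $f$ is separable.*

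*(c) If $E=\emptyset$, then $\frac1k\sum_{l=1}^k\Phi(x^{(l)})\to d$, and both $\{c^{(k)}\}$ and $\{x^{(k)}\}$ are unbounded.*

The proof needs two lemmas. The first produces increasing lower bounds for the value of (2.2). The second will show that they reach this value.

For $k\geq1$, let $b^{(k)}$ be given by (2.4) with $x=x^{(k)}$ and $u=u^{(k)}$. By Lemmas 2.1 and A.3,

$$x^{(k)}=R(b^{(k)}),\qquad p^{(k)}=k\big(\nabla f(b^{(k)})-\nabla f(x^{(k)})\big)=k\nabla J(b^{(k)}). \tag{3.2}$$

Put $g_0\triangleq0$ and

$$g_k(c)\triangleq J(c)-J(b^{(k)})-\langle\nabla J(b^{(k)}),c-b^{(k)}\rangle,\qquad k\ge1 .$$

On $\overline S$, the function $g_k$ is convex and nonnegative, and $f-g_k$ is convex (Lemma A.3). Finally, define

$$M_k(c)\triangleq D(c,r)+k\big(J(c)-d-g_k(c)\big),\qquad e_k\triangleq M_k(c^{(k+1)}),\qquad k\ge0,$$

$$\Delta_k\triangleq D(b^{(k)},c^{(k)})+(k-1)g_{k-1}(b^{(k)}),\qquad k\ge 1.$$

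**Lemma 3.1** *For every $c\in A\cap\overline S$,*

$$M_k(c)\ge e_k+D(c,c^{(k+1)}),\qquad k\ge0, \tag{3.3}$$

$$M_k(c)\ge e_{k-1}+\Delta_k+D(c,x^{(k)})-d,\qquad k\ge1. \tag{3.4}$$

*In particular, $e_0=D(c^{(1)},r)\ge0$ and*

$$e_k-e_{k-1}\ge\Delta_k+\big(D(c^{(k+1)},x^{(k)})-d\big), \tag{3.5}$$

*where both terms on the right are nonnegative.*

**Proof.** By (3.2) and (2.8), $M_k$ differs from $D(\cdot,z^{(k+1)})$ by a constant. So (3.3) is the projection inequality (A.1).

The function $D(\cdot,c^{(k)})+(k-1)g_{k-1}$ differs from $f+(k-1)J$ by an affine function. Its value at $b^{(k)}$ is $\Delta_k$. By (2.7) and (2.5), its gradient there is

$$\nabla f(b^{(k)})+(k-1)\nabla J(b^{(k)})-\nabla f(c^{(k)})-p^{(k-1)}=0.$$

Therefore

$$D(c,c^{(k)})+(k-1)g_{k-1}(c)=\Delta_k+D(c,b^{(k)})+(k-1)g_k(c). \tag{3.6}$$

The definition of $D$, together with (3.2), also gives

$$\begin{aligned}D(c,x^{(k)})&=D(c,b^{(k)})+D(b^{(k)},x^{(k)})+\langle\nabla f(b^{(k)})-\nabla f(x^{(k)}),c-b^{(k)}\rangle\\&=D(c,b^{(k)})+J(c)-g_k(c).\end{aligned} \tag{3.7}$$

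Using (3.3) for $k-1$, then (3.6), and then (3.7), we obtain

$$\begin{aligned}M_k(c)&=M_{k-1}(c)+(k-1)g_{k-1}(c)-kg_k(c)+J(c)-d\\&\ge e_{k-1}+\Delta_k+D(c,b^{(k)})-g_k(c)+J(c)-d\\&=e_{k-1}+\Delta_k+D(c,x^{(k)})-d.\end{aligned}$$

This is (3.4). The choice $c=c^{(k+1)}$ gives (3.5). ∎

The gap between $e_k$ and the penalized objective $D(\cdot,r)+k(J-d)$ at $c^{(k+1)}$ is $kg_k(c^{(k+1)})$. The increment $\Delta_{k+1}$, however, involves $g_k$ at $b^{(k+1)}$. The next lemma passes from one point to the other, even when both approach the boundary. For $x\in S$ we write $\|v\|_x^2\triangleq\langle\nabla^2f(x)v,v\rangle$.

**Lemma 3.2** *Let $g:\overline S\to[0,\infty)$ be convex, with $f-g$ convex. Suppose that $S$ contains the closed ball of radius $\rho>0$ about $a$. Let $b,c\in S$ satisfy (2.1) for some $\kappa>0$, and assume that $\eta\triangleq\kappa D(b,c)/\rho\le1$. Then*

$$g(c)\le2g(b)+24D(b,c)+\eta\big(g(a)+2\|a-b\|_a^2\big). \tag{3.8}$$

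**Proof.** The function $(x,v)\mapsto\|v\|_x^2=\lim_{t\to0}2t^{-2}D(x+tv,x)$ is convex by Definition 2.1(ii). Applying convexity to the pairs $(x,v)$ and $(x',0)$ gives

$$\lambda\|v\|^2_{\lambda x+(1-\lambda)x'}\le\|v\|_x^2,\qquad x\in S,\ x'\in\overline S,\ 0<\lambda\le1. \tag{3.9}$$

Boundary points $x'$ are covered by continuity. Taylor's formula reads

$$D(x',x)=\int_0^1(1-t)\|x'-x\|^2_{(1-t)x+tx'}\,dt,\qquad x,x'\in S. \tag{3.10}$$

With (3.9) and continuity, it yields

$$D(x',x)\le\|x'-x\|_x^2,\qquad x\in S,\ x'\in\overline S. \tag{3.11}$$

We may assume that $b\ne c$, so that $\eta>0$. By (2.1), $2b-c=q'+w$ with $q'\in\overline S$ and $\|w\|\le\eta\rho$. Hence the point $q\triangleq(q'+\eta(a+w/\eta))/(1+\eta)$ lies in $\overline S$, and

$$s\triangleq\frac{2b+\eta a}{2+\eta}=\frac{c+(1+\eta)q}{2+\eta}\in S. \tag{3.12}$$

Apply the convexity of $f-g$ to the second representation. Since $q-s=-(c-s)/(1+\eta)$, inequality (3.11) gives

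$$\begin{aligned}g(c)+(1+\eta)g(q)-(2+\eta)g(s)&\le f(c)+(1+\eta)f(q)-(2+\eta)f(s)\\&=D(c,s)+(1+\eta)D(q,s)\le2\|c-s\|_s^2.\end{aligned}$$

Now use $g(q)\ge0$, and apply the convexity of $g$ to the first representation. We get

$$g(c)\le2g(b)+\eta g(a)+4\|c-b\|_s^2+4\|s-b\|_s^2. \tag{3.13}$$

Each of $b$ and $c$ has weight at least $1/3$ in (3.12). Thus, for every $x$ on the segment $[b,c]$, we can write $s=\frac13x+\frac23x'$ with $x'\in\overline S$. By (3.9), $\|c-b\|_s^2\le3\|c-b\|_x^2$ along this segment. Then (3.10) gives $\|c-b\|_s^2\le6D(b,c)$.

Finally, $s-b=\lambda(a-b)$ with $\lambda=\eta/(2+\eta)\leq\eta/2$. By (3.9), $\|s-b\|_s^2\le\lambda\|a-b\|_a^2$. Substituting these two estimates in (3.13) proves (3.8). ∎

**Proof of Theorem 3.1.** Fix $a\in A\cap S$. By (3.3), $M_k(a)\ge e_k\ge0$, and so

$$g_k(a)\le D(a,r)+J(a),\qquad k\ge1. \tag{3.14}$$

(a) Since $M_k(c^*)\le D(c^*,r)$, inequalities (3.3) and (3.4) give

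$$D(c^*,c^{(k+1)})\le D(c^*,r)-e_k,\qquad 0\le D(c^*,x^{(k)})-d\le D(c^*,r)-e_{k-1}. \tag{3.15}$$

Thus $e_k$ increases to a limit $e_\infty\le D(c^*,r)$. Summing (3.5) proves (3.1), and also shows that

$$\sum_k\Delta_k<\infty,\qquad D(c^{(k+1)},x^{(k)})\to d. \tag{3.16}$$

By (3.15) and Lemma A.2, $\{c^{(k)}\}$ is bounded. Since $D(b^{(k)},c^{(k)})\le\Delta_k$, the same lemma gives $b^{(k)}-c^{(k)}\to0$. Hence one constant $\kappa$ in (2.1) serves for all the pairs $b^{(k)},c^{(k)}$.

For large $k$ we may therefore apply Lemma 3.2 with $g=g_k$, $b=b^{(k+1)}$ and $c=c^{(k+1)}$. In view of (3.14), there is a constant $L$ such that

$$g_k(c^{(k+1)})\le L\Delta_{k+1}$$

for all large $k$. So $\sum_kg_k(c^{(k+1)})<\infty$. As the harmonic series diverges, there is a subsequence along which $kg_k(c^{(k+1)})\to0$. We may assume that $c^{(k+1)}\to\bar c$ along it.

By (3.16) and the continuity of $J$, we have $\bar c\in E$. The definition of $e_k$ gives

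$$e_k\ge D(c^{(k+1)},r)-kg_k(c^{(k+1)}).$$

Consequently $e_\infty\ge D(\bar c,r)\ge D(c^*,r)$. The right-hand sides in (3.15) thus tend to zero along the whole sequence, and $c^{(k)}\to c^*$ by Lemma A.2. We note that $b^{(k)}\to c^*$ as well.

(b) Boundedness follows from $D(c^*,x^{(k)})\to d$ and Lemma A.2, and cluster points lie in $G$ by (3.1). If $A\cap B\cap\overline S\ne\emptyset$, then $d=0$, and Lemma A.2 gives $x^{(k)}\to c^*$. If $c^*\in S$, then $x^{(k)}=R(b^{(k)})\to R(c^*)$.

Now let $f$ be separable. The affine functions $J-g_k$ are bounded above by $J$ on a ball about $a$. By (3.14) they are bounded below at $a$. Hence their gradients $\nabla f(b^{(k)})-\nabla f(x^{(k)})$ are bounded.

If $c_j^*$ is an endpoint of the $j$-th interval, then $(\nabla f(b^{(k)}))_j$ tends to $-\infty$ or to $+\infty$. So $(\nabla f(x^{(k)}))_j$ has the same limit, and $x_j^{(k)}\to c_j^*$.

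Let $I$ be the set of the remaining coordinates. On these, $\nabla f(x^{(k)})$ is bounded. For $h\triangleq f-J$ and small $v$ supported in $I$,

$$h(c^*+v)\ge f(c^*+v)-D(c^*+v,x^{(k)})=f(c^*)-D(c^*,x^{(k)})+\langle\nabla f(x^{(k)}),v\rangle .$$

Since $f(c^*)-D(c^*,x^{(k)})\to h(c^*)$, every cluster point of $(\nabla f(x^{(k)}))_I$ is a subgradient at $0$ of the convex function $v\mapsto h(c^*+v)$ on $\mathbf R^I$. This function has only one subgradient at $0$, because its sum with the convex function $J(c^*+v)$ is differentiable. Hence $x_j^{(k)}$ converges for $j\in I$ too.

(c) For every $c\in A\cap\overline S$, (3.5) and (3.3) give

$$0\le\frac1k\sum_{l=1}^k\big(D(c^{(l+1)},x^{(l)})-d\big)\le\frac{e_k}{k}\le\frac{D(c,r)}k+J(c)-d .$$

These averages therefore tend to zero, which proves the first assertion. Along a subsequence, $D(c^{(l+1)},x^{(l)})\to d$. If either sequence were bounded, we would obtain a point of $E$ or of $G$, and both sets are empty. ∎

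Condition (iii) of Definition 2.1 was used only to apply Lemma 3.2. It can be omitted if $E$ contains a point $\hat c\in S$. Indeed, (3.3) then gives $D(\hat c,c^{(k)})\le D(\hat c,r)$. So the $c^{(k)}$ stay in a compact subset of $S$ (Lemma A.3), and $2b^{(k)}-c^{(k)}\in S$ for large $k$. We do not know whether it can always be omitted.

In several applications the limit of $x^{(k)}$ is itself a Bregman projection of $r$.

**Corollary 3.1** *In the setting of Theorem 3.1, let $G\ne\emptyset$ and $r\in B$. Suppose that $R$ is the restriction of a linear map and that*

$$D(c,x)=J(c)+D(Rc,x),\qquad c\in S,\ x\in B\cap S. \tag{3.17}$$

*Then $x^{(k)}$ converges to the unique minimizer $x^*$ of $D(\cdot,r)$ over $G$, and*

$$\sum_{k=0}^\infty\big(\Phi(x^{(k)})-d\big)\le D(x^*,r). \tag{3.18}$$

**Proof.** By continuity, (3.17) holds for $c\in\overline S$. We claim that $G=R(E)$.

If $c\in E$, choose $x_\nu\in B\cap S$ with $D(c,x_\nu)\to d$. Then $\Phi(x_\nu)\to d$ and $D(Rc,x_\nu)\to0$, so $Rc\in G$ by Lemma A.2. Conversely, let $x_\nu\to x$ with $x_\nu\in B\cap S$ and $\Phi(x_\nu)\to d$. By Lemma A.2, a subsequence of $c_\nu\triangleq P_A(x_\nu)$ converges to some $c$. Since $J(c_\nu)+D(Rc_\nu,x_\nu)\to d$, we get $c\in E$ and $Rc=x$.

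In particular, $G$ is convex. On $E$ we have $D(Rc,r)=D(c,r)-d$, so $x^*=Rc^*=\lim Rb^{(k)}=\lim x^{(k)}$. Adding $\Phi(r)-d=D(c^{(1)},r)-d$ to (3.1) gives (3.18). ∎

## 4. THE SIMULTANEOUS ALGORITHM WITH MULTIPROJECTIONS

For $i=1,\dots,m$, let $f_i$ be admissible with zone $S_i\subseteq\mathbf R^n$, and let $C_i$ be a closed convex set meeting $S_i$. Denote by $D_i$ the distance of $f_i$ and by $P_i$ the corresponding projection onto $C_i$. Fix $r\in\bigcap_iS_i$ and weights $w_i>0$ with sum $1$. Following the product space construction of [12], we take

$$f(c_1,\dots,c_m)=\sum_iw_if_i(c_i),\qquad A=C_1\times\dots\times C_m,\qquad B=\{(x,\dots,x)\mid x\in\mathbf R^n\}, \tag{4.1}$$

and identify $B$ with $\mathbf R^n$. Then

$$\Phi(x)=\sum_{i=1}^mw_iD_i(P_i(x),x) \tag{4.2}$$

is the proximity function of Byrne and Censor [11]. The set $E$ consists of the tuples of points $c_i\in C_i\cap\overline S_i$ for which $\inf_x\sum_iw_iD_i(c_i,x)$ is least.

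**Algorithm 4.1**

**Initialization:** *Set $x^{(0)}=r$ and $y_i^{(0)}=0$ for all $i$.*

**Iterative step:** *For $k\ge1$ compute, independently for $i=1,\dots,m$,*

$$\nabla f_i(z_i^{(k)})=\nabla f_i(x^{(k-1)})+y_i^{(k-1)},\quad c_i^{(k)}=P_i(z_i^{(k)}),\quad y_i^{(k)}=\nabla f_i(z_i^{(k)})-\nabla f_i(c_i^{(k)}). \tag{4.3}$$

*Define $u_i^{(k)}$ by $\nabla f_i(u_i^{(k)})=\nabla f_i(r)-y_i^{(k)}$, and put*

$$x^{(k)}=\arg\min_{x\in\cap_iS_i}\ \sum_{i=1}^mw_iD_i^{[k]}(x,u_i^{(k)}). \tag{4.4}$$

The averaging step (4.4) is a convex problem which does not involve the sets $C_i$. For separable functions it splits into $n$ scalar problems. If every $f_i$ is $\frac12\|\cdot\|^2$, it gives $x^{(k)}=r-\sum_iw_iy_i^{(k)}=\sum_iw_ic_i^{(k)}$, and we have the algorithm of [17] and [20].

**Theorem 4.1** *Under the assumptions of this section, suppose that the set $G$ of minimizers of (4.2) is nonempty. Then the following hold for Algorithm 4.1.*

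*(a) The tuples $(c_1^{(k)},\dots,c_m^{(k)})$ converge to the minimizer $c^*$ of $\sum_iw_iD_i(c_i,r)$ over $E$. The sequence $\{x^{(k)}\}$ is bounded and has its cluster points in $G$. It converges if all the $f_i$ are separable, or if $c_i^*\in S_i$ for all $i$.*

*(b) If $C\triangleq\bigcap_i(C_i\cap\overline S_i)\ne\emptyset$, in which case $G\ne\emptyset$ automatically, then $x^{(k)}$ converges to the minimizer of $\sum_iw_iD_i(\cdot,r)$ over $C$.*

*(c) If $f_1=\dots=f_m$, then $x^{(k)}$ converges to the minimizer $x^*$ of $D_1(\cdot,r)$ over $G$, and $\sum_{k\ge0}(\Phi(x^{(k)})-d)\le D_1(x^*,r)$.*

*If instead $G=\emptyset$, then $\{x^{(k)}\}$ is unbounded.*

**Proof.** The three conditions of Definition 2.1 pass to the function in (4.1), with zone $\prod_iS_i$. By (2.8), Algorithm 4.1 is Algorithm 2.1 for these data, with memory vector $(w_iy_i^{(k)})_{i=1}^m$. So everything except (c) follows from Theorem 3.1 and Lemma A.4.

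For (c), let $c_i\in S_1$ and $\bar c=\sum_iw_ic_i$. Expanding the distances gives

$$\sum_iw_iD_1(c_i,x)=\sum_iw_iD_1(c_i,\bar c)+D_1(\bar c,x).$$

Hence $R(c)=\bar c$ and (3.17) holds, so Corollary 3.1 applies. ∎

## 5. THE CASE OF $I$-PROJECTIONS

Now let every $f_i$ be $\sum_j(x_j\log x_j-x_j)$, whose distance is

$$KL(c,x)=\sum_j\Big(c_j\log\frac{c_j}{x_j}-c_j+x_j\Big).$$

Operations on vectors are understood coordinatewise. Equation (2.4) becomes $b_i=x^{1-1/k}u_i^{1/k}$, and the condition of Lemma 2.1 is $x=\sum_iw_ib_i$. Therefore $x^{1/k}=\sum_iw_iu_i^{1/k}$. With $\lambda_i^{(k)}\triangleq\exp(-y_i^{(k)})$, Algorithm 4.1 takes the following form.

**Algorithm 5.1**

**Initialization:** *Set $x^{(0)}=r$ and $\lambda_i^{(0)}=(1,\dots,1)$ for all $i$.*

**Iterative step:** *For $k\ge1$ compute*

$$z_i^{(k)}=\frac{x^{(k-1)}}{\lambda_i^{(k-1)}},\qquad\lambda_i^{(k)}=\frac{P_i(z_i^{(k)})}{z_i^{(k)}},\qquad i=1,\dots,m, \tag{5.1}$$

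$$x^{(k)}=r\Big(\sum_{i=1}^mw_i\big(\lambda_i^{(k)}\big)^{1/k}\Big)^{k}. \tag{5.2}$$

We give $KL$ its usual lower semicontinuous convex extension to $\mathbf R^n_+\times\mathbf R^n_+$.

**Theorem 5.1** *Let $r$ be a positive vector, and let $C_1,\dots,C_m\subseteq\mathbf R_+^n$ be closed convex sets, each containing a positive vector. Suppose that*

$$\sum_{i=1}^mw_i\inf_{c\in C_i}KL(c,x) \tag{5.3}$$

*has a minimizer in $\mathbf R^n_+$. This holds if the sets intersect or if one of them is bounded. Then the sequence $\{x^{(k)}\}$ of Algorithm 5.1 converges to the minimizer for which $KL(x,r)$ is least.*

**Proof.** The function (5.3) is convex and agrees with $\Phi$ at positive vectors. Approaching any point along a segment from $r$ shows that its infimum is $d$ and that its minimizers lie in $G$. Conversely, along a convergent minimizing sequence the projections are bounded (Lemma A.2). Lower semicontinuity of $KL$ then shows that every point of $G$ is a minimizer.

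If one set is bounded, then so is every minimizing sequence, again by Lemma A.2. If the sets intersect, (5.3) vanishes on the intersection. The conclusion follows from Theorem 4.1(c). ∎

For intersecting sets of probability vectors, the limit is the $I$-projection of $r$ onto the intersection. This remains true when the intersection contains no positive vector.

The scheme of [13], applied to (4.1), differs from Algorithm 5.1 only in having the geometric mean $r\prod_i(\lambda_i^{(k)})^{w_i}$ in place of (5.2). The following example shows the effect.

**Example 5.1** Let $r=(1,1)$, $w_1=w_2=\frac12$, $C_1=\{(1,1)\}$ and $C_2=\{x\in\mathbf R^2_+\mid x_1+2x_2=36\}$. Every point $(t,t^2)$ with $t>0$ projects onto $C_2$ at $(4,16)$. With geometric means all the vectors in (5.1) have this form, and $x^{(k)}=(2,4)$ for every $k\ge1$.

This point does not minimize (5.3), since it differs from the arithmetic mean $(5/2,17/2)$ of its projections. Nor does it minimize the function obtained from (5.3) by writing $KL(x,c)$ for $KL(c,x)$. If it did, it would be the geometric mean of its two nearest points in that sense, so the nearest point in $C_2$ would be $(4,16)$. But the gradient of $KL((2,4),\cdot)$ there is $(1/2,3/4)$, which is not normal to $C_2$.

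We turn to a nonnegative linear system $Wx=\beta$. The nonnegative minimizers of $KL(\beta,Wx)$ are its Poisson maximum likelihood solutions. The EM algorithm [25] finds one of them, but in general not the one of maximal entropy. The simultaneous multiplicative algorithm SMART selects by entropy, but among the minimizers of $KL(Wx,\beta)$; see [10]. Our scheme selects by entropy among the maximum likelihood solutions.

**Theorem 5.2** *Let $W=(w_{ij})$ be a nonnegative $m\times n$ matrix with column sums $1$ and no zero row. Let $\beta\in\mathbf R^m$ and $r\in\mathbf R^n$ be positive. Starting from $x^{(0)}=r$ and the scalars $\lambda_i^{(0)}=1$, define*

$$\lambda_i^{(k)}=\lambda_i^{(k-1)}\frac{\beta_i}{(Wx^{(k-1)})_i},\qquad x_j^{(k)}=r_j\Big(\sum_{i=1}^mw_{ij}\big(\lambda_i^{(k)}\big)^{1/k}\Big)^k. \tag{5.4}$$

*Then $x^{(k)}$ converges to the point $x^*$ which minimizes $KL(x,r)$ among the nonnegative minimizers of $KL(\beta,Wx)$, and*

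$$\sum_{k=0}^\infty\big(KL(\beta,Wx^{(k)})-KL(\beta,Wx^*)\big)\le KL(x^*,r).$$

**Proof.** We use the lifting of [14] and [10]. Let $X$ be the space of arrays indexed by the pairs $(i,j)$ with $w_{ij}>0$, with distance $KL$. Let $A$ be the set of arrays with row sums $\beta_i$, and let $B=\{(w_{ij}x_j)\mid x\in\mathbf R^n\}$. Identify $B$ with $\mathbf R^n$. This preserves $KL$, because the column sums of $W$ are $1$.

Direct expansion shows that $R(c)$ is the vector of column sums of $c$ and that (3.17) holds. The projection $P_A$ rescales rows, so $\Phi(x)=KL(\beta,Wx)$. This function is continuous from $\mathbf R_+^n$ to $[0,\infty]$ and has bounded level sets. Hence $G$ is its nonempty set of minimizers.

By induction, (2.6) gives $y_{ij}^{(k)}=-\log\lambda_i^{(k)}$, with $\lambda_i^{(k)}$ as in (5.4). Then $u_{ij}^{(k)}=w_{ij}r_j\lambda_i^{(k)}$ by (2.8). The condition of Lemma 2.1 becomes

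$$x_j=\sum_iw_{ij}\,x_j^{1-1/k}\big(r_j\lambda_i^{(k)}\big)^{1/k},$$

which is the second formula in (5.4). Corollary 3.1 completes the proof. ∎

There is also a case in which Dykstra's $I$-projection procedure [16] needs no modification.

**Corollary 5.1** *Let $r$ be positive, and let $A\subseteq\mathbf R^n_+$ be any closed convex set containing a positive vector. Let $B\subseteq\mathbf R^n_+$ be defined by prescribing positive sums over the blocks of a partition of the coordinates. Use the distance $KL$, and replace $P_B^{[k]}$ by $P_B$ in Algorithm 2.1. Then both $c^{(k)}$ and $x^{(k)}$ converge, and the limit of $c^{(k)}$ solves (2.2), whether or not $A$ meets $B$.*

**Proof.** Both $P_B$ and $R$ rescale each block to its prescribed sum. If $x=P_B(u)$, then $x^{1-1/k}u^{1/k}$ is a blockwise multiple of $u$, so $R$ maps it to $x$. By Lemma 2.1, $P_B^{[k]}=P_B$ for all $k$. Since $B$ is bounded, $G\neq\emptyset$, and Theorem 3.1 applies with separable $f$. ∎

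When $A$ is a second marginal constraint, this recovers the known convergence of the even and odd iterates of proportional fitting [18], [2].

## APPENDIX: JOINTLY CONVEX BREGMAN DISTANCES AND THEIR PROJECTIONS

Most of this material is standard; see [4] and [6]. We include proofs because we need the statements on the closed zone. Lemmas A.1–A.4 use only conditions (i) and (ii) of Definition 2.1.

Extend $f$ by $+\infty$ outside $\overline S$. By (i), for every $\theta\in X$ the unique minimizer of $f-\langle\theta,\cdot\rangle$ lies in $S$. So $f$ has no subgradient at a boundary point of $S$. It follows that its directional derivative from a boundary point towards a point of $S$ is $-\infty$, and that $\nabla f:S\to X$ is a homeomorphism ([23], Theorems 23.3, 26.1 and 26.5). By continuity, $D$ is convex on $\overline S\times S$.

**Lemma A.1** *Let $\Omega$ be a closed convex set meeting $S$, let $z\in S$, and let $\varphi\ge0$ be finite, continuous and convex on $\overline S$. Then $D(\cdot,z)+\varphi$ has exactly one minimizer over $\Omega\cap\overline S$, and it lies in $S$. For $\varphi=0$ the minimizer $P_\Omega(z)$ satisfies*

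$$D(c,z)\ge D(P_\Omega(z),z)+D(c,P_\Omega(z)),\qquad c\in\Omega\cap\overline S. \tag{A.1}$$

**Proof.** The closed convex function $D(\cdot,z)$ has a single minimizer, so all its level sets are bounded. Existence follows, and strict convexity gives uniqueness. At a boundary point, the derivative of $D(\cdot,z)+\varphi$ towards a point of $\Omega\cap S$ is $-\infty$. Hence the minimizer lies in $S$. Inequality (A.1) is a rearrangement of the first-order optimality condition. ∎

**Lemma A.2** *For every bounded $K\subseteq\overline S$ and every $\varepsilon>0$ there is $\mu>0$ such that $D(c,x)\ge\mu\|c-x\|$ whenever $\|c-x\|\ge\varepsilon$ and one of $c,x$ lies in $K$.*

**Proof.** Convexity of $f$ gives $D(c,x)\ge f(c)+f(x)-2f(\frac{c+x}2)$. By strict convexity and compactness, the right side is at least some $\mu_0>0$ when $\|c-x\|=\varepsilon$ and one of the points lies in $K$. Joint convexity and continuity give

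$$D\big((1-t)s+tc,(1-t)s+tx\big)\le tD(c,x),\qquad s\in\overline S,\ 0<t\le1. \tag{A.2}$$

Take $t=\varepsilon/\|c-x\|$, and let $s$ be whichever of $c,x$ lies in $K$. This proves the assertion with $\mu=\mu_0/\varepsilon$. ∎

**Lemma A.3** *For $b\in S$, the level sets of $D(b,\cdot)$ are compact subsets of $S$. The point $R(b)$ exists, is unique and depends continuously on $b$. The functions $J$ and $f-J$ are convex and continuous on $\overline S$, and*

$$\nabla J(b)=\nabla f(b)-\nabla f(R(b)),\qquad b\in S. \tag{A.3}$$

**Proof.** Let $S$ contain the closed ball of radius $\rho$ about $b$. Since $D(b+v,x)\ge0$ for $\|v\|\le\rho$, we have

$$D(b,x)\ge\rho\|\nabla f(x)\|+f(b)-\max_{\|v\|\le\rho}f(b+v).$$

As $\nabla f$ is a homeomorphism, the level sets are compact. So $D(b,\cdot)$ attains its minimum on $B\cap S$.

The function $J$ is convex because $D$ is jointly convex. The function

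$$h(c)\triangleq f(c)-J(c)=\sup_{x\in B\cap S}\{f(x)+\langle\nabla f(x),c-x\rangle\}$$

is convex and lower semicontinuous. Since $h+J=f$ is differentiable on $S$, both summands have unique subgradients there and are continuously differentiable. Every minimizer $x$ of $D(b,\cdot)$ over $B\cap S$ attains the supremum at $c=b$, so $\nabla f(x)=\nabla h(b)$. This gives the uniqueness and continuity of $R$, and (A.3).

The closed convex function $h$ is continuous along segments in $\overline S$, and hence so is $J$. By [23], Theorem 7.5, $J$ agrees on $\overline S$ with its closure, so it is lower semicontinuous. It is upper semicontinuous because $J=f-h$. ∎

**Lemma A.4** *The set $E$ is closed and convex. It is nonempty if and only if $G$ is, and then (2.2) has a unique solution. If $A\cap B\cap\overline S\neq\emptyset$, then $d=0$ and $E=A\cap B\cap\overline S$.*

**Proof.** The first assertion follows from Lemma A.3. Existence and uniqueness in (2.2) follow as in Lemma A.1.

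If either $E$ or $G$ is nonempty, there are $c_\nu\in A\cap\overline S$ and $x_\nu\in B\cap S$ such that $D(c_\nu,x_\nu)\to d$ and one of the two sequences is bounded. By Lemma A.2 both are bounded. Their cluster points lie in $E$ and $G$, respectively.

Finally, (A.2) with $s=c$ and $t\to0$ shows that $J(c)=0$ for $c\in B\cap\overline S$. Conversely, $J(c)=0$ implies $c\in B$ by Lemma A.2. ∎

**Lemma A.5** *The following functions are admissible:*

*(a) positive definite quadratic forms on $\mathbf R^n$;*

*(b) $\sum_j(x_j\log x_j-x_j)$ on $\mathbf R^n_+$;*

*(c) $\sum_j(x_j\log x_j+(1-x_j)\log(1-x_j))$ on $[0,1]^n$;*

*(d) $\operatorname{tr}(x\log x-x)$ on the positive semidefinite Hermitian matrices.*

**Proof.** Condition (i) is standard in each case. For (ii), see [5] and, in case (d), [21]. Condition (iii) is void in case (a).

For positive numbers, $b\log(b/c)\ge-c/e$, and so $c-2b\le2KL(b,c)$. Summing over the coordinates gives (2.1) with $\kappa=2$ in case (b). The same holds in case (c), where $D(b,c)=KL(b,c)+KL(1-b,1-c)$.

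In case (d), use an orthonormal basis in which $2b-c$ is diagonal. Averaging over conjugations by diagonal sign matrices replaces $b$ and $c$ by their diagonals. By (ii) and unitary invariance, this does not increase $D$. Hence

$$\operatorname{dist}(2b-c,S)\le\sum_j\max\{c_{jj}-2b_{jj},0\}\le2\sum_jKL(b_{jj},c_{jj})\le2D(b,c).$$

This proves (iii). ∎
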